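# The Sign of the Gain Determinant Is Necessary and Sufficient for Continuous Time-Invariant Sampled-Data Stabilization of Compact Families of Coupled Double Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust adaptive and Lyapunov-based predictive controllers for second-order systems usually assume that the sign of each control gain is known. This paper determines what replaces that assumption when the axes are coupled by an unknown matrix $B$ from a known compact set, and the controller is sampled-data, finite-dimensional, continuous and time-invariant. For double integrators with square $B$, at any sampling period, one such controller stabilizes the whole family if and only if $\det B$ is nonzero and of constant sign. Under this condition, a globally Lipschitz controller makes the joint state of plant and controller globally exponentially stable, uniformly in $B$. Without it, even uniform ultimate boundedness is impossible. For rectangular $B$, the exact condition is stated through a topological degree. The controller also tracks references under state constraints, unknown bounded dynamics and slowly drifting gains, provided that the sampling period, initial error and initial controller state are small enough. Sampling is essential: if the gain set contains all rotations of one coordinate plane, no locally Lipschitz, time-invariant, continuous-time controller of finite order achieves an ultimate bound common to all gains.

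## I. Introduction

Lyapunov-based model predictive control (LMPC) obtains its guarantees from a contractive constraint, which makes the optimizer inherit the Lyapunov decrease of a baseline controller [1]. Protoulis and Alexandridis [2] recently combined this idea with robust adaptation for constrained second-order systems and applied it to quadcopter attitude control. Their design is carried out in continuous time and then sampled. It bounds the plant state and the parameter estimates together, with an ultimate bound that does not depend on the initial condition. Its structural prior is that each axis has its own input, with a gain of known sign.

Products of inertia and misaligned actuators turn these scalar gains into a matrix. What a "known sign" should mean for a matrix is a long-standing question in adaptive control. Standard answers are the signs of all leading principal minors [3] or sign-definiteness [4]. Both exclude an unknown rotation between sensors and actuators.

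These assumptions can be removed by giving up something else. Universal stabilizers [5]–[7] search with a monotone gain whose limit depends on the initial condition. Related high-gain work treats two-input systems with a positive gain determinant [8]. Other designs require an excitation condition [9] or an external periodic signal [10], [11]. Most recently, Shakouri, Heidema and van Waarde [12] stabilized every compact set of stabilizable discrete-time linear systems by nonlinear dynamic state feedback. No sign condition appears there, so by Theorem 3 below such a feedback cannot in general be both continuous and stabilizing for the full closed-loop state.

Continuous time-invariant feedback is subject to topological restrictions. The degree condition for a single plant is classical [13], [14], as is the role of the determinant sign in linear integral control [15]. Kvalheim [16] observed that the underlying homotopy argument also applies to families of vector fields, where it gives obstructions that no single member reveals. One might expect these obstructions to survive sampling. For the plants considered here they do not, and only the degree remains. The contributions are as follows.

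- For coupled double integrators with gains in a known compact set, we characterize exactly when a continuous time-invariant sampled-data stabilizer exists (Theorem 3). For square gains, the condition is that the determinant is nonzero and of constant sign.
- We construct a globally Lipschitz controller that is exponentially stabilizing from every plant and controller state (Theorems 1 and 3). It needs no switching, external excitation or special initialization.
- We derive a convex contractive constraint that is always feasible. It gives constrained tracking for uncertain nonlinear plants when the sampling period $T_s$, the initial data and the gain drift are small enough (Theorem 2). The ultimate position error is $O(T_s^2)$.
- We show that the result cannot come from a continuous-time design (Theorem 4). For an unknown planar rotation, no contractive constraint on the derivative of a proper Lyapunov function is feasible at every state.

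Section II formulates the problem and Section III presents the adaptive design. Section IV embeds it in LMPC. Section V proves the converse results, and Section VI concludes.

## II. Problem Formulation

### A. System Dynamics

The plant is

$$\dot x_1=x_2,\qquad \dot x_2=Bu+F(x)+d(t),\tag{1}$$

with $x=(x_1,x_2)\in\mathbb R^{2m}$ and $u\in\mathbb R^p$. The gain $B$, the dynamics $F$ and the disturbance $d$ are unknown. The *nominal* plant has constant $B$, $F=0$ and $d=0$.

*Assumption 1*: The state is measured at the times $kT_s$, where $T_s>0$. The gain belongs to a known nonempty compact set $\mathcal B\subset\mathbb R^{m\times p}$.

Assumption 1 holds throughout. The next one is used only for tracking.

*Assumption 2*: The state constraint set $X\subset\mathbb R^{2m}$ is open, $F$ is locally Lipschitz on $X$, and $d$ is measurable. The reference $r$ is $\mathcal C^2$, and $(r,\dot r)$ stays at distance at least $\Delta\in(0,\infty]$ from the complement of $X$. There is a constant $\bar D$, unknown to the controller, such that $|F(x)+d(t)-\ddot r(t)|\le\bar D$ for $x\in X$ and $t\ge0$.

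### B. Preliminaries

We write $\oplus$ for the block-diagonal sum and $\operatorname{sat}_a(y)=y/\max\{1,|y|/a\}$. The degree of a nowhere zero map $\psi:S^{n-1}\to\mathbb R^n$ is the Brouwer degree of $\psi/|\psi|$. Three classical results will be used, with $n\ge2$.

*Fact 1* (Hopf; see [17]): Smooth maps $S^{n-1}\to S^{n-1}$ of equal degree are smoothly homotopic.

*Fact 2* (Zabreiko–Krasnosel'skii and Steinlein; see [13], [18]): Let $\Phi:\mathbb R^n\to\mathbb R^n$ be continuous, $U$ bounded and open, and $k$ prime. Suppose that $\Phi^k$ has no fixed point on $\partial U$, and that $\Phi$ maps the fixed points of $\Phi^k$ in $U$ into $U$. Then

$$\deg(I-\Phi,U)\equiv\deg(I-\Phi^k,U)\pmod k.$$

*Fact 3* (Whitehead [19]): Let $D_\theta$ rotate one coordinate plane of $\mathbb R^n$ by $\theta$ and fix the other coordinates. The maps $(\theta,\omega)\mapsto D_\theta\omega$ and $(\theta,\omega)\mapsto\omega$ from $S^1\times S^{n-1}$ to $S^{n-1}$ are not homotopic. This is the nontriviality of the $J$-homomorphism on the generator of $\pi_1SO(n)$.

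We use Fact 3 in the following form. Let $\psi,\psi_0$ be nowhere zero maps on a topological sphere, with $\psi_0/|\psi_0|$ a homeomorphism onto $S^{n-1}$. Then the family $D_\theta\psi$ is not homotopic to the constant family $\psi_0$ through nowhere zero families. Otherwise, setting $\theta=0$ would give $\psi\simeq\psi_0$, and hence $D_\theta\psi_0\simeq\psi_0$.

*Definition 1*: The set $\mathcal B$ is *oriented* if there are $l\ge0$, with $n=m+l\ge2$, and a continuous map $h:S^{n-1}\to\mathbb R^{p+l}$ such that $(B\oplus I_l)h$ is nowhere zero and has degree one for every $B\in\mathcal B$.

**Proposition 1.** Every matrix in an oriented set has full row rank. If $p=m$, then $\mathcal B$ is oriented if and only if $\det B$ is nonzero and has the same sign for all $B\in\mathcal B$.

*Proof.* A map of nonzero degree attains every direction, so $B$ is onto. For $p=m$, the degree of $(B\oplus I_l)h$ is $\operatorname{sign}(\det B)\deg h$, which fixes the sign. Conversely, take $l=1$ and let $h$ be the identity or a reflection. ∎

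*Remark 1*: For $p>m$, the set is oriented whenever a fixed allocation matrix $H$ gives $\det(BH)>0$ on $\mathcal B$. In that case take $h=H\oplus1$.

### C. Control Problem Formulation

A sampled-data controller has the form

$$u(t)=\kappa(x(kT_s),z_k)\quad\text{on }[kT_s,(k+1)T_s),\qquad z_{k+1}=\gamma(x(kT_s),z_k),\tag{2}$$

where $z\in\mathbb R^N$, the order $N$ is arbitrary, and $\kappa,\gamma$ are continuous. Laws whose estimates are confined to a closed convex set are included by composing with the nearest-point map.

With $w=(x,z)$, the nominal closed loop is

$$\Phi_B(w)=\Big(x_1+T_sx_2+\tfrac12T_s^2B\kappa(w),\ x_2+T_sB\kappa(w),\ \gamma(w)\Big).$$

We consider a strong and a weak objective.

- *Uniform exponential stability*: there are $C\ge1$ and $\rho\in(0,1)$ such that
$$|\Phi_B^k(w)|\le C\rho^k|w|\quad\text{for all }B\in\mathcal B,\ w\in\mathbb R^{2m+N},\ k\ge0.\tag{3}$$
- *Absorption*: there is a nonempty bounded open convex set $U$ such that, for each $B\in\mathcal B$, $\Phi_B^k(\bar U)\subset U$ for all large $k$.

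Absorption follows from (3). It also follows from uniform ultimate boundedness with a common bound, by taking $U$ to be a large ball.

## III. Adaptive Design

### A. Control and Adaptation Laws

Let $\mathcal B$ be oriented. We first stabilize the auxiliary system

$$s_{k+1}=s_k+B\hat u_k.\tag{4}$$

An oscillator inside the controller could schedule probing inputs, identify $B$ and then apply a deadbeat input. However, a continuous oscillator on a ball cannot start from every initial state. We therefore use the oscillator state $g$ also as a guess of the deadbeat input, and let a wrong guess start the oscillator. The solutions on which it never starts will be forced to guess correctly at regular intervals.

*1st Step (virtual axes)*: Extend $h$ to $\mathbb R^n$ by positive homogeneity. Replacing $h$ by $(g,t)\mapsto(h(g),t)$ raises $n$ by one and preserves the degrees, so we may take $n$ even. Since $\mathcal B$ is compact, we may replace $h$ by a close approximation that is smooth on the sphere. We then rescale it so that

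$$|(B\oplus I_l)h(g)|\ge|g|\quad\text{for all }B\in\mathcal B,\ g\in\mathbb R^n.\tag{5}$$

The controller simulates $l$ additional integrators of unit gain. Until the end of the proof of Theorem 1, these are included in (4). Thus $s\in\mathbb R^n$, $\hat u\in\mathbb R^q$ with $q=p+l$, and $B$ stands for $B\oplus I_l$.

*2nd Step (control law)*: Identify $\mathbb R^n$ with $\mathbb C^{n/2}$, with coordinates $g^j$. Choose pairwise coprime integers $P_j\ge4q+5$, and let $Q\in SO(n)$ multiply $g^j$ by $e^{2\pi\mathrm i/P_j}$. For $g^j\ne0$, define the phase

$$\tau_j=\frac{P_j}{2\pi}\arg g^j\in[0,P_j).$$

The rotation $Q$ increases $\tau_j$ by one modulo $P_j$.

Let $b:\mathbb R\to[0,1]$ be Lipschitz, equal to one on $[0,1]$ and zero outside $(-1,2)$. Let $K$ be a bounded Lipschitz function on $\mathbb R^{n\times q}$ with $BK(B)=I$ on $\mathcal B$. By Proposition 1, the pseudoinverse times a smooth cutoff has these properties.

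For $|g|\le6$, an estimate $\hat B$ and $s\ne0$, select

$$\hat u=|s|v,\qquad v=(1-\chi)h(g)+\chi\sum_{j=1}^{n/2}\min\{1,\sqrt n|g^j|\}\sum_{i=1}^{q+1}b(\tau_j-2i)\,a_i.\tag{6}$$

Here $\chi=\max\{0,|g|-5\}$, the vectors $a_1,\dots,a_q$ are the standard basis of $\mathbb R^q$, and $a_{q+1}=-K(\hat B)s/|s|$. Terms with $g^j=0$ are zero.

All the functions $b(\tau_j-2i)$ vanish outside $1<\tau_j<2q+4$. Hence $v$ is a bounded Lipschitz function of $(g,\hat B,s/|s|)$. Fix $M\ge3$ such that $1+|Bv|\le M$ for all arguments and all $B\in\mathcal B$. Then

$$|s_{k+1}|\le M|s_k|.\tag{7}$$

*3rd Step (adaptation law)*: The maps $h_B=Bh/|Bh|$ form a compact family of smooth degree-one maps of $S^{n-1}$. Choose a finite $1/4$-net of this family in the uniform norm. By Fact 1, we can join $Q$ to the members of the net, one after another. This gives a Lipschitz map $(\ell,\omega)\mapsto R_\ell(\omega)$ from $[0,1]\times S^{n-1}$ to $S^{n-1}$ with $R_0=Q$, such that every $B\in\mathcal B$ has an $\ell_B$ satisfying

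$$\sup_\omega|R_{\ell_B}(\omega)-h_B(\omega)|\le\tfrac14.\tag{8}$$

This path plays the role of the unmixing sets in [6], [7]. Let $L\ge1$ be its Lipschitz constant in $\ell$, and set

$$n_1=\lceil4L\ln M\rceil,\qquad \epsilon=\tfrac12M^{-2n_1},\qquad \ell(\Lambda)=\operatorname{dist}\Big(\frac{\ln\Lambda}{n_1},2\mathbb Z\Big)\in[0,1].$$

With $\omega=g/|g|$, define

$$E(g,\eta,\ell)=\begin{cases}\eta,&|g|\le4,\\ (5-|g|)\eta+(|g|-4)R_\ell(\omega),&4\le|g|\le5,\\ R_{(6-|g|)\ell}(\omega),&5\le|g|\le6.\end{cases}$$

This function is Lipschitz for $|g|\le6$, $|\eta|\le M$ and $\ell\in[0,1]$. The adaptation law is

$$g_{k+1}=6\operatorname{sat}_1(E_k/\epsilon),\qquad E_k=E\Big(g_k,\frac{s_{k+1}}{|s_k|},\ell(|s_k|)\Big).\tag{9}$$

*4th Step (state-space realization)*: To remove the singularity at $s=0$, the normalized quantities are stored multiplied by $|s|$. The memory is $(\sigma,G,H_1,\dots,H_{2q-1})$, and each component ranges over $\mathbb R^n$. For $s\ne0$, compute

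$$\begin{aligned}
\Lambda&=\max\{|\sigma|,|s|/M\},\\
g&=6\operatorname{sat}_1\!\big(E(\operatorname{sat}_6(G/\Lambda),\,s/\Lambda,\,\ell(\Lambda))/\epsilon\big),\\
Y_1&=(s-\sigma)/\Lambda,\qquad Y_{i+1}=\operatorname{sat}_M(H_i/\Lambda)\quad(1\le i<2q),\\
\hat B&=[\,Y_{2q}\ \ Y_{2q-2}\ \cdots\ Y_2\,].
\end{aligned}\tag{10}$$

Then apply (6) and update the memory by

$$\sigma^+=s,\qquad G^+=|s|g,\qquad H_i^+=|s|Y_i.\tag{11}$$

For $s=0$, the input and the new memory are zero.

### B. Closed-loop Analysis

**Theorem 1.** Let $\mathcal B$ be compact and oriented. The controller (6), (10), (11) is globally Lipschitz. Let $\xi$ be the joint state of (4) and the controller, and let $\Psi_B$ be the closed-loop map. There are $C\ge1$ and $\rho\in(0,1)$ such that

$$|\Psi_B^k(\xi)|\le C\rho^k|\xi|\quad\text{for all }B\in\mathcal B,\text{ all }\xi\text{ and all }k\ge0.\tag{12}$$

*Proof.* *(a) Regularity.* On $\{s\ne0\}$, consider the quantities

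$$s/|s|,\quad s/\Lambda,\quad\sigma/\Lambda,\quad\ell(\Lambda),\quad\operatorname{sat}_6(G/\Lambda),\quad\operatorname{sat}_M(H_i/\Lambda).$$

They are bounded. Since $\Lambda\ge|s|/M$, their local Lipschitz constants are at most a constant times $1/|s|$. For the saturated terms, this follows from $\operatorname{sat}_a(G/\Lambda)=G/\max\{\Lambda,|G|/a\}$.

The input and the new memory equal $|s|$ times a bounded Lipschitz function of these quantities. They therefore have uniformly bounded local Lipschitz constants on $\{s\ne0\}$, and they tend to zero with $s$. A line segment either lies in $\{s=0\}$ or meets it at most once, so the controller is globally Lipschitz.

The new memory is bounded by a constant times $|s|$. It thus suffices to prove $|s_k|\le C\rho^k|s_0|$ for every initial memory.

Once $s_k=0$, it remains zero. Before that happens, (7) gives $\Lambda_k=|s_{k-1}|$ for $k\ge1$. Consequently (9) holds, and

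$$Y_{i,k}=Bv_{k-i}\quad\text{for }1\le i\le\min\{k,2q\}.\tag{13}$$

Let $k^*\le\infty$ be the first $k$ for which $s_k=0$ or $|g_k|=6$.

*(b) Before the oscillator starts.* Let $k+1<k^*$. Then $|g_{k+1}|<6$, so $|E_k|<\epsilon<1$. Since $|E|=1$ whenever $|g|\ge5$, we have $|g_k|<5$ and $v_k=h(g_k)$. Put

$$\eta_k=\frac{s_{k+1}}{|s_k|}=\frac{s_k}{|s_k|}+Bh(g_k).$$

There are two cases.

- If $|g_k|\le4$, then $E_k=\eta_k$, so $|s_{k+1}|<\epsilon|s_k|$. We call this a *collapse*.
- If $4<|g_k|<5$, then (5) gives $|s_{k+1}|\ge3|s_k|$. We call this an *expansion*.

We claim that an expansion is impossible when

$$|\ell(|s_k|)-\ell_B|\le\frac1{4L}.\tag{14}$$

Indeed, under (14) and (8), the unit vector $R=R_{\ell(|s_k|)}(g_k/|g_k|)$ is within $1/2$ of $h_B(g_k/|g_k|)$. Their inner product is at least $7/8$. Hence

$$\langle\eta_k,R\rangle\ge\tfrac78|g_k|-1\ge1.$$

The vector $E_k$ is a convex combination of $\eta_k$ and $R$, so $\langle E_k,R\rangle\ge1$. This contradicts $|E_k|<1$ and proves the claim.

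Suppose that $2n_1+1$ consecutive steps were expansions. At these steps, the numbers $(\ln|s_k|)/n_1$ increase by increments between $1/n_1$ and $1/(4L)$. They span an interval of length at least two, on which $\operatorname{dist}(\cdot,2\mathbb Z)$ takes the value $\ell_B$. One of the steps therefore satisfies (14), a contradiction.

Every block of $2n_1+1$ such steps thus contains a collapse. By (7), the block multiplies $|s|$ by at most $\epsilon M^{2n_1}=1/2$. It follows that

$$|s_k|\le M^{2n_1}\,2^{-\lfloor k/(2n_1+1)\rfloor}|s_0|\quad\text{for }k<k^*.\tag{15}$$

*(c) After the oscillator starts.* Suppose that $k^*<\infty$, and let $P=\prod_jP_j$. We show that $s_k=0$ for $k\ge k^*+P+2q$. We may assume that $s$ does not vanish earlier.

From time $k^*$ on, (9) reduces to $g_{k+1}=Qg_k$ with $|g_k|=6$. The moduli $|g^j|$ are then constant, and some index $j^*$ has $\sqrt n|g^{j^*}|\ge1$. By the Chinese remainder theorem, there is $k_0\in[k^*,k^*+P)$ at which

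$$\lfloor\tau_{j^*}\rfloor=2,\qquad\lfloor\tau_j\rfloor=2q+4\quad\text{for every other }j\text{ with }g^j\ne0.$$

During steps $k_0,\dots,k_0+2q$, the other phases remain in $[2q+4,4q+5)$ and contribute nothing to (6). Therefore

$$v_{k_0+2(i-1)}=a_i,\qquad i=1,\dots,q+1.$$

By (13), $\hat B=B$ at time $k_0+2q$. The input at that time is $-K(B)s$, so the next state is zero.

*(d) Conclusion.* At most $P+2q+1$ steps separate the range of (15), or time zero if $k^*=0$, from the time at which $s$ vanishes. Each of them satisfies (7). This proves (12) with $\rho=2^{-1/(2n_1+1)}$. ∎

*Remark 2*: Part (c) uses only the full row rank of $B$. Orientation is what controls the exceptional solutions in part (b), on which the oscillator may remain off forever.

## IV. LMPC Controller

### A. Sampled-data Implementation

From now on, $s\in\mathbb R^m$ and $\hat u\in\mathbb R^p$ denote the physical components. The virtual integrators and the memory form the controller state $z$. Thus $\xi=(s,z)$ and

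$$\Psi_B(\xi)=(s+B\hat u(\xi),\Gamma(\xi)),$$

where $\hat u$ and $\Gamma$ are globally Lipschitz and vanish at zero.

Let $e_1=x_1-r$ and $e_2=x_2-\dot r$. For a constant $\nu\in(0,1]$, chosen below, define

$$\zeta_k=\frac{\nu}{T_s}e_1(kT_s),\qquad s_k=e_2(kT_s)+\zeta_k,\qquad z_{k+1}=\Gamma(\xi_k).\tag{16}$$

### B. Contractive Constraint

The optimizer may apply any held input $u_k$ such that

$$|T_su_k-\hat u(\xi_k)|\le\nu|\xi_k|.\tag{17}$$

This constraint is convex and involves no unknown quantity. It is always satisfied by $u_k=\hat u(\xi_k)/T_s$. Hence an optimal control problem whose only hard constraint is (17) is recursively feasible, whatever its cost, horizon and prediction model.

**Theorem 2.** Let $\mathcal B$ be compact and oriented. There are $\nu,\rho\in(0,1)$ and $C\ge1$, depending only on $\mathcal B$, with the following property. Let Assumption 2 hold, and let the gain be a measurable function $B(t)\in\mathcal B$ with $\|B(t)-B(t')\|\le\nu$ whenever $|t-t'|\le T_s$. Put

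$$\varepsilon_0=|e_1(0)|/T_s+|e_2(0)|+|z_0|,$$

and suppose that

$$C\max\{1,T_s\}(\varepsilon_0+T_s\bar D)<\Delta.\tag{18}$$

Then, under (16) and any inputs satisfying (17), the solution exists and remains in $X$ for all $t\ge0$. For $t\in[kT_s,(k+1)T_s)$, it satisfies

$$\frac{|e_1(t)|}{T_s}+|e_2(t)|+|z_k|+T_s|u_k|\le C\rho^k\varepsilon_0+CT_s\bar D.\tag{19}$$

*Proof.* By (12), choose $k_1$ such that $|\Psi_B^{k_1}(\xi)|\le|\xi|/2$ for all $B$ and $\xi$. Define

$$V_B(\xi)=\sum_{j=0}^{k_1-1}|\Psi_B^j(\xi)|.$$

The maps $\Psi_B$ are uniformly Lipschitz, and $|\Psi_B(\xi)-\Psi_{B'}(\xi)|\le\|B-B'\||\hat u(\xi)|$. Hence there is $c\ge1$ such that every $V_B$ is $c$-Lipschitz and

$$\begin{gathered}|\xi|\le V_B(\xi)\le c|\xi|,\qquad V_B(\Psi_B(\xi))\le V_B(\xi)-\tfrac12|\xi|,\\ |V_B(\xi)-V_{B'}(\xi)|\le c\|B-B'\||\xi|.\end{gathered}\tag{20}$$

Below, $C_1,C_2,\dots$ depend only on $\mathcal B$ and the controller of Theorem 1, and not on $\nu$ or $T_s$. We work on the maximal interval on which the solution lies in $X$, and write $B_k=B(kT_s)$.

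By (17), $T_s|u_k|\le C_1|\xi_k|$. Integrating (1) and using $e_2(kT_s)+\zeta_k=s_k$ gives, on the $k$-th sampling interval,

$$|e_2(t)+\zeta_k|\le C_2|\xi_k|+T_s\bar D.\tag{21}$$

The increment $\zeta_{k+1}-\zeta_k$ is $\nu$ times the mean of $e_2$ over this interval. Therefore

$$|\zeta_{k+1}-(1-\nu)\zeta_k|\le\nu(C_2|\xi_k|+T_s\bar D).\tag{22}$$

By (17) and the drift bound, the increment of $e_2$ differs from $B_k\hat u(\xi_k)$ by at most $C_3\nu|\xi_k|+T_s\bar D$. Together with (22), this yields

$$|\xi_{k+1}-\Psi_{B_k}(\xi_k)|\le C_4\nu|\xi_k|+\nu|\zeta_k|+2T_s\bar D.\tag{23}$$

Let $W_k=V_{B_k}(\xi_k)+2c|\zeta_k|$. From (20), (22) and (23),

$$W_{k+1}-W_k\le-\big(\tfrac12-C_5\nu\big)|\xi_k|-c\nu|\zeta_k|+4cT_s\bar D.$$

Fix $\nu\le\min\{1/(4C_5),1/(2c)\}$. Then

$$W_{k+1}\le(1-\nu/2)W_k+4cT_s\bar D.$$

Iterating this inequality, and using (21) between samples, proves (19) with $\rho=1-\nu/2$.

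By (18) and (19), $|x-(r,\dot r)|$ is bounded by a constant smaller than $\Delta$. On bounded time intervals the solution therefore stays in a compact subset of $X$, so the maximal interval is $[0,\infty)$. ∎

*Remark 3*: Suppose that the reference starts at the measured state, $z_0=0$ and $T_s\le1$. Then (18) reads $CT_s\bar D<\Delta$, and (19) gives

$$|e_1|\le CT_s^2\bar D,\qquad|e_2|\le CT_s\bar D,\qquad|u|\le C\bar D.$$

In particular, the input bound does not grow as $T_s\to0$.

## V. Necessity and the Role of Sampling

### A. Exact Characterization

The converse results rest on a factorization of the closed-loop displacement. With the invertible linear map $\mathcal T(a,b,c)=(T_sb+\frac12T_s^2a,\ T_sa,\ c)$, we have

$$\Phi_B(w)-w=\mathcal T\,(B\oplus I_{m+N})\,\psi(w),\qquad\psi(w)=(\kappa(w),\,x_2,\,\gamma(w)-z).\tag{24}$$

Neither $\mathcal T$ nor $\psi$ depends on $B$.

**Theorem 3.** Let $T_s>0$, and let $\mathcal B\subset\mathbb R^{m\times p}$ be nonempty and compact. For the nominal plants, the following are equivalent.

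1. The set $\mathcal B$ is oriented.
2. Some globally Lipschitz controller (2) achieves uniform exponential stability.
3. Some continuous controller (2) achieves absorption.

For $p=m$, these hold if and only if $\det B$ is nonzero and of constant sign on $\mathcal B$.

*Proof.* For 1) ⇒ 2), apply Theorem 2 with $X=\mathbb R^{2m}$, $\Delta=\infty$, $r=0$, $\bar D=0$ and $u_k=\hat u(\xi_k)/T_s$. For 2) ⇒ 3), take $U$ to be the open unit ball.

Assume 3) and fix $B\in\mathcal B$. A periodic orbit that meets $\bar U$ lies entirely in $U$, since each of its points recurs at arbitrarily late times. Thus Fact 2 applies for every prime $k$.

For large $k$, the map $\Phi_B^k$ sends the convex set $\bar U$ into $U$, so $\deg(I-\Phi_B^k,U)=1$. Hence $\deg(I-\Phi_B,U)\equiv1$ modulo every large prime, and this degree equals one.

Identify $\partial U$ radially with $S^{2m+N-1}$. By (24), the map $(B\oplus I_{m+N})\psi$ is nowhere zero on this sphere. Its degree is $\operatorname{sign}\det(-\mathcal T)$ for every $B\in\mathcal B$. Precomposing $\psi$ with a reflection if necessary gives the map $h$ of Definition 1.

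The last statement is Proposition 1. ∎

*Remark 4*: For square gains, necessity can be applied to two-element subsets of $\mathcal B$. The determinant condition is therefore needed even when each closed loop is only required to be uniformly ultimately bounded with its own bound.

### B. Limits of Continuous-time and Smooth Designs

Let $p=m\ge2$, and let $\mathcal B_0$ consist of the rotations of the first two coordinates of $\mathbb R^m$. All have determinant one, so Theorem 3 provides a stabilizer for $\mathcal B_0$.

For comparison, consider continuous-time controllers

$$u=\kappa(x,z),\qquad\dot z=\gamma(x,z),\qquad(x,z)\in X\times Z.\tag{25}$$

Here $X\subset\mathbb R^{2m}$ is open and convex, and $Z\subset\mathbb R^N$ is closed and convex, both nonempty. This allows barrier functions in $x$ and projection of the estimates $z$.

Let $\Pi(x,z)$ replace $z$ by its nearest point in $Z$, and let $\Phi_B^t$ be the nominal closed-loop flow. We call (25) *absorbing* if there is a nonempty bounded open convex set $U$, with $\bar U\subset X\times\mathbb R^N$, such that for each gain:

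- the solutions from $\Pi\bar U$ exist in $X\times Z$ for all $t\ge0$;
- $\Phi_B^t(\Pi\bar U)\subset U$ for all large $t$.

**Theorem 4.** For the nominal plants with gains in $\mathcal B_0$, and for every controller order, the following hold.

1. No locally Lipschitz controller (25) is absorbing.
2. Let $V_B\ge0$ be $\mathcal C^1$ on $X\times\mathbb R^N$, with $V_B(w)$ and $\nabla V_B(w)$ continuous in $(B,w)$, and with compact sublevel sets in $\mathcal B_0\times X\times Z$. Let $\lambda>0$ and $\mu\ge0$. Then, at some point of $X\times Z$, no pair $(u,\dot z)$ with $\dot z$ tangent to $Z$ satisfies
$$\dot V_B\le-\lambda V_B+\mu\quad\text{for all }B\in\mathcal B_0.\tag{26}$$
3. No locally Lipschitz sampled-data controller (2) that has one-sided directional derivatives at the origin satisfies (3).

*Proof.* 1) We use the homotopy of Krasnosel'skii and Zabreiko [13] in parametric form, as in [16]. Suppose that (25) is absorbing.

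For each $B$, the inclusion $\Phi_B^t(\Pi\bar U)\subset U$ holds on some interval $[t_B,2t_B]$ with $t_B>0$. It persists there for nearby gains by continuous dependence, and then extends to all $t\ge t_B$ by iteration. By compactness, a single $t_0>0$ works for all $B\in\mathcal B_0$.

For $w\in\partial U$ and $t>0$, put $A_t=(\Phi_B^t(\Pi w)-\Pi w)/t$. This extends continuously to $t=0$, where it equals the closed-loop vector field at $\Pi w$. We claim that

$$cA_t+\Pi w-w\ne0\quad\text{for all }c>0,\ t\ge0.\tag{27}$$

If $\Pi w\ne w$, convexity gives $\langle A_t,w-\Pi w\rangle\le0$, which implies (27). If $\Pi w=w$, then $A_t=0$ would make $w$ periodic or stationary. It would then lie in $U$, contradicting $w\in\partial U$.

In (27), first increase $t$ from $0$ to $t_0$ with $c=1$, and then move $c$ to $t_0$. The result is $\Phi_B^{t_0}(\Pi w)-w$. Moving $\Phi_B^{t_0}(\Pi w)$ along a segment to a fixed $w_0\in U$ deforms this to $w_0-w$, again without zeros.

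The initial family in this homotopy is

$$(I_m\oplus B\oplus I_N)\big[(x_2,\kappa(\Pi w),\gamma(\Pi w))+\Pi w-w\big],$$

and the bracket does not depend on $B$. This contradicts Fact 3.

2) Suppose that (26) is feasible everywhere. We follow Artstein's partition-of-unity argument [20]. Replace $\mu$ by $\mu+1$, so that the inequality is strict. At each point, the tangent vector can then be taken in the form $c(z^*-z)$ with $c\ge0$ and $z^*\in Z$. Since $\mathcal B_0$ is compact, the same $u,c,z^*$ work in a neighborhood.

The inequality is affine in $(u,\dot z)$. A smooth partition of unity therefore gives a controller (25) that leaves $Z$ invariant and satisfies $\dot V_B\le-\lambda V_B+\mu+1$. Its solutions are forward complete. Uniformly on compact sets of initial states, they enter and remain in the compact set

$$\bigcup_{B\in\mathcal B_0}\{w\in X\times Z:\ V_B(w)\le1+(\mu+1)/\lambda\}.$$

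A small convex neighborhood of its convex hull makes the controller absorbing, contradicting 1).

3) Under (3), $\kappa$ and $\gamma$ vanish at the origin. As $\delta\downarrow0$, the maps $w\mapsto\Phi_B(\delta w)/\delta$ are uniformly Lipschitz on bounded sets. They converge to the closed loop $\Phi_B^0$ of the positively homogeneous controller given by the directional derivatives. Their iterates converge as well, so $\Phi_B^0$ satisfies (3).

By homogeneity, $\Phi_B^0(w)=cw$ is then impossible for $w\ne0$ and $c\ge1$. Hence $w-t\Phi_B^0(w)$, for $t\in[0,1]$, is a nowhere zero homotopy on the unit sphere. By (24) for the limiting controller, the family $(B\oplus I_{m+N})\psi$ is homotopic to the constant family $-\mathcal T^{-1}w$. This again contradicts Fact 3. ∎

*Remark 5*: Part 3) covers linear, continuously differentiable and continuous piecewise affine controllers with finitely many pieces. The controller of Section III escapes it through its periodic dependence on $\ln|s|$.

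### C. Quadcopter Attitude Dynamics

Take the attitude model of [2], in which angle derivatives are identified with body rates. Allow a full inertia matrix $\mathcal I\succ0$, a positive diagonal actuator effectiveness matrix $\mathcal E$, and an arbitrary rotation $O\in SO(3)$ between the actuator and sensor frames. Then

$$B=\mathcal I^{-1}O\mathcal E,$$

and the gyroscopic terms belong to $F$.

Known positive lower and upper bounds on $\mathcal I$ and $\mathcal E$ make the gain set compact, and $\det B>0$ holds automatically. Theorem 2 therefore applies with no information about $O$. By Theorem 4, even with $\mathcal I=\mathcal E=I$ and an unknown mounting angle about one known axis, no locally Lipschitz controller (25) achieves a common ultimate bound.

## VI. Conclusions

For coupled double integrators with gains in a known compact set, a degree condition decides whether a continuous time-invariant sampled-data stabilizer exists. For square gains, this condition is the sign of the determinant. When it holds, the full closed-loop state can be made globally exponentially stable by a Lipschitz controller, and an LMPC scheme inherits constrained tracking under condition (18). For unknown rotations, the corresponding continuous-time problem has no solution.

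The construction establishes what is possible, but its constants are very large and it has not been tested numerically. The best achievable transient bounds and the smallest controller order remain open.
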